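# How Many Encoders Should Share the Rate? A Sharp Threshold in Binary Mismatched Multiterminal Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform binary source is observed by remote encoders through independent binary symmetric channels with crossover probability $p\in(0,1/2)$. Each encoder compresses its observation at its own Hamming rate-distortion limit, and a central unit estimates the source. We ask how many encoders should share a sum rate of $R$ nats when any number is available, measuring performance by the single-letter mismatched distortion-rate function. With $\theta=1-2p$, we prove that the infimum over all rate allocations equals the Gaussian tail $Q(\theta\sqrt{2R})$ if and only if $(1-3\theta^2)R\ge 3/2$. In this region no finite set of encoders is optimal. For $p<(3-\sqrt3)/6$ and all sufficiently large $R$, we prove instead that an optimal allocation exists, and that every optimal allocation splits the rate equally among an odd number of encoders, each receiving less than one bit.

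## I. Introduction

In mismatched multiterminal source coding, also called compress-and-estimate coding, each sensor describes its noisy observation as if the observation itself were the object of interest. Only the central unit knows how the observations relate to the source. The resulting performance is measured by the mismatched Distortion Rate Function (mDRF) [2]. Song, Rini, Kipnis and Goldsmith [1] studied the division of a rate budget among a given set of such sensors.

We ask what happens when the supply of sensors is unlimited. The budget can buy a few accurate descriptions, many coarse ones, or any mixture. Is there a best number of sensors to activate?

For a uniform binary source, [1, Th. V.2] asserts that it is optimal to give a full bit to one encoder after another until the budget runs out. This assertion does not hold in general. Take three encoders, $p=0.2$ and a budget of $1.5$ bits. The allocation $(1,\frac12,0)$ has distortion $0.2$, since the decoder follows the first encoder. The allocation $(\frac12,\frac12,\frac12)$ produces three votes with error probability about $0.266$, whose majority errs with probability below $0.175$.

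The answer depends on the position of $p$ relative to

$$p_c=\frac{3-\sqrt3}{6}\approx0.211 .$$

For $p>p_c$ there is an explicit finite budget from which point on every finite allocation is worse than spreading the rate over ever more encoders. Below that budget, some finite allocation is better than unlimited spreading. For $p<p_c$ and large budgets, the optimum is an equal split among an odd number of encoders.

Sec. II defines the problem and Sec. III reviews earlier work. Sec. IV gives the threshold, Sec. V treats weak noise, and Sec. VI concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

The source is $X\sim\mathrm{Bern}(1/2)$. Encoder $l$ observes $Y_l=X\oplus Z_l$, where the $Z_l$ are iid $\mathrm{Bern}(p)$, independent of $X$, and $0<p<1/2$. Rates are in nats unless stated otherwise.

At rate $R_l\in[0,\ln2]$, the optimal Hamming test channel $Y_l\to\widehat Y_l$ is binary symmetric with crossover probability $(1-\rho_l)/2$. Here $R_l=I(\rho_l)$, where

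$$I(\rho)=\ln2-h\Big(\frac{1-\rho}2\Big)=\frac{\rho^2}{2}\Psi(\rho^2),\qquad \Psi(r)=\sum_{k\ge1}\frac{r^{k-1}}{k(2k-1)},\tag{1}$$

and $h$ is the binary entropy. Note that $\Psi(1)=2\ln2$.

As in [1], the test channels act independently, and the mDRF $D=D(R_1,\dots,R_L)$ is the least error probability in estimating $X$ from $(\widehat Y_1,\dots,\widehat Y_L)$. All our results concern this single-letter function. For $R>0$, define

$$D_L(R)=\min_{R_1+\dots+R_L\le R}D(R_1,\dots,R_L),\qquad D^*(R)=\inf_L D_L(R).$$

We write $D^{\rm eq}_n(R)$ for the distortion when $n$ encoders receive $R/n$ each. Adding an encoder or raising a rate cannot increase $D$.

Put $\theta=1-2p$ and $m_l=\theta\rho_l$, and call $a_l=\operatorname{artanh}m_l$ the *weight* of encoder $l$. In $\pm1$ notation, $P(\hat y_l|x)=e^{a_lx\hat y_l}/(2\cosh a_l)$. Summing the smaller of the two likelihoods gives

$$D=\tfrac12e^{-B/2}\,\mathbb E e^{-|S|},\qquad B=2\sum_l\ln\cosh a_l,\qquad S=\sum_l a_l\xi_l,\tag{2}$$

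where the $\xi_l$ are independent uniform signs.

**Notations:** $\varphi$ and $Q$ are the standard Gaussian density and upper tail. For weights that are not all zero,

$$\sigma^2=\sum_l a_l^2,\qquad s_j=\sum_l(a_l/\sigma)^{2j},\qquad b^2=\sigma^2s_2 .$$

By Cauchy–Schwarz, $s_2^2\le s_3$.

## III. Related Results

- **Compress-and-estimate coding.** The binary mDRF is evaluated in [2], and the allocation problem is posed in [1]. The Gaussian limit of equal splits is a central limit computation that we recall from this line of work, and we claim no novelty for it. Our question is when that limit is optimal among all allocations.

- **Many sensors under a resource constraint.** Berger, Zhang and Viswanathan [3] found the exponential decay of distortion with sum rate in the discrete CEO problem. Chamberland and Veeravalli [4] showed that identical sensors achieve the best detection exponent under a total cost constraint. The exponent in Sec. V is an instance of their principle, but exponents do not identify an exact minimizer. The trade-off between the number and the quality of voters is also studied for juries [5].

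- **Gaussian approximation of sums of signs.** For $\sigma=1$, König, Schütt and Tomczak-Jaegermann [6] proved $\big|\mathbb E|S|-\sqrt{2/\pi}\big|\le(1-\sqrt{2/\pi})\max_l a_l$. Yu [7] recently improved the order to $\max_l a_l^2$. Dong, Roth and Su [8] obtained an $O(1/n)$ Gaussian approximation for $n$ identical weak binary symmetric channels. Locating our threshold requires a bound on the Bayes error for arbitrary weights, with the exact coefficient of $s_2$ and a small explicit remainder.

Our proof uses the extremal minorant of Graham and Vaaler [9], in the form given by Carneiro and Vaaler [10]. Band-limited smoothing is also combined with estimates on products of cosines by Keller and Klein [11].

## IV. Binary Source with Strong Bit-Flipping Noise

We begin with a lower bound on the mDRF that holds at every noise level.

**Proposition IV.1.** *For any nonnegative weights, not all zero,*

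$$D\ge Q(\sqrt B)-\varphi(\sqrt B)\,\sigma\epsilon,\qquad \epsilon=\frac14s_2+\frac2{15}s_3+\frac7{40}s_4.\tag{3}$$

*Moreover, uniformly over weights bounded by a fixed constant,*

$$\mathbb E e^{-|S|}\ge\sqrt{\frac2\pi}\,\frac{b}{\sigma\sinh b}-O(\sigma^{-3}).\tag{4}$$

*Proof:* See App. A. ∎

Scaling the weights to zero in (3) gives $\mathbb E|S|\le\sqrt{2/\pi}\,\sigma(1+\epsilon)$. A large odd number of equal weights shows that the coefficient $1/4$ cannot be lowered.

The main result is stated in terms of

$$\omega=\theta\sqrt{2R},\qquad \Lambda=(1-3\theta^2)R-\frac32 .$$

**Theorem IV.2.** *Let $0<p<1/2$ and $R>0$. As $n\to\infty$ through odd integers,*

$$D_n^{\rm eq}(R)=Q(\omega)+\frac{\omega\varphi(\omega)\Lambda}{6n}+O(n^{-2}).\tag{5}$$

1. *If $\Lambda\ge0$, every allocation of sum rate at most $R$ has $D>Q(\omega)$. Hence $D^*(R)=Q(\omega)$, and the infimum is not attained.*
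2. *If $\Lambda<0$, then $D^*(R)<Q(\omega)$.*

*Proof:* See App. B. ∎

Expansion (5) compares the Gaussian limit only with large equal splits. Part 1 says that this comparison decides the global question, including on the boundary $\Lambda=0$. No small committee, and no mixture of fine and coarse descriptions, can then do better. By channel degradation, the lower bound also holds for unequal crossover probabilities $p_l\in[p,1/2]$.

The condition $\Lambda\ge0$ can be met exactly when $p>p_c$. Some critical budgets are:

| $p$ | $0.25$ | $0.3$ | $0.4$ | $\to1/2$ |
|---|---|---|---|---|
| Critical budget (bits) | $8.66$ | $4.16$ | $2.46$ | $2.16$ |

Above the threshold we also obtain the price of having only $L$ encoders.

**Corollary IV.3.** *Fix $p$ and $R$ with $\Lambda>0$. As $L\to\infty$,*

$$D_L(R)=Q(\omega)+\frac{\omega\varphi(\omega)\Lambda}{6L}+O(L^{-3/2}).$$

*Proof:* See App. C. ∎

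## V. Binary Source with Weak Bit-Flipping Noise

For $p<p_c$, Th. IV.2 shows that unlimited spreading is never optimal. There is instead a preferred rate per encoder. Let $e(\rho)=-\frac12\ln(1-\theta^2\rho^2)$, which is one encoder's contribution to $B/2$.

**Proposition V.1.** *For $0<p<p_c$, the ratio $e(\rho)/I(\rho)$ has a unique maximizer $\rho_*$ on $(0,1]$, and $\rho_*<1$. The maximum $E$ exceeds $\theta^2$, and $EI-e$ has a zero of order exactly two at $\rho_*$.*

*Proof:* Near zero the ratio is $\theta^2\big(1+(3\theta^2-1)\rho^2/6+O(\rho^4)\big)$, so $E>\theta^2$. The maximum is interior because $I'(1^-)=\infty$. With $r=\rho^2$,

$$EI-e=\sum_{k\ge1}\frac{E-(2k-1)\theta^{2k}}{2k(2k-1)}\,r^k .$$

The sequence $(2k-1)\theta^{2k}$ is unimodal, so the coefficients change sign at most twice. By Descartes' rule for power series, there are at most two zeros in $(0,1)$, counted with multiplicity. Each maximizer is a zero of order at least two. ∎

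Put $R_*=I(\rho_*)<\ln2$ and $a_*=\operatorname{artanh}(\theta\rho_*)$.

**Theorem V.2.** *Fix $0<p<p_c$. For all sufficiently large $R$, the infimum $D^*(R)$ is attained, and every optimal allocation gives rate $R/n$ to each of an odd number $n$ of encoders. As $R\to\infty$, we have $R/n\to R_*$ and*

$$D^*(R)\sim\frac{e^{-ER}}{\sinh a_*\,\sqrt{2\pi R/R_*}} .\tag{6}$$

*Proof:* See App. D. ∎

At $p=0.1$, for example, $R_*$ is about $0.88$ bit. At large budgets, no active encoder should send its observation losslessly.

## VI. Conclusions

For a uniform binary source and an unlimited supply of equally noisy encoders, unlimited spreading minimizes the mDRF exactly when $(1-3(1-2p)^2)R\ge3/2$. For $p<p_c$ and large budgets, the minimizers are equal splits among an odd number of encoders. We have not determined the optimal allocations in the remaining range, and the budget required in Th. V.2 is not explicit.

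## Appendix

### A. Proof of Proposition IV.1

Put $N=1/s_2=\sigma^2/b^2$ and $u_l=a_lu/b$, and define

$$G(u)=\prod_l\cos u_l,\qquad H(u)=e^{-2N\tan^2(u/2)},\qquad u_0=2\arctan2=2.21429\ldots$$

Then $\sum_l u_l^{2j}=s_j(Nu^2)^j$. In particular, $\sum u_l^2=Nu^2$ and $\sum u_l^4=Nu^4$.

**Step 1: a band-limited minorant.** By [9] and [10, (1.6) and Lemma 3.2], with $\lambda=2b$ there, every real $s$ satisfies

$$e^{-|s|}\ge\frac2\pi\int_0^\pi K(u)\cos\frac{us}b\,du,\qquad K(u)=\frac{(1-\frac u\pi)\sinh b\cos u+\frac b\pi\cosh b\sin u}{\sinh^2b+\sin^2u}\ge0 .$$

Consequently,

$$\mathbb Ee^{-|S|}\ge\frac2\pi\int_0^\pi K(u)G(u)\,du.\tag{7}$$

We need two upper bounds on $K$. Let $\psi(u)=1/\sin u-1/u$, which is convex on $[0,\pi)$ with $\psi(0)=0$. For $0<u\le\pi/2$, use $\sinh b\le b\cosh b$ and $\sinh^2b+\sin^2u\ge\cosh^2b\sin^2u$. These give

$$K(u)\le b\Big[\frac1{u^2}-\psi'(u)+\frac{\psi(u)+u\psi'(u)}\pi\Big]\le\frac b{u^2},\tag{8}$$

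where the last step uses $\psi\le u\psi'$.

For $0<w\le\pi/2$,

$$K(\pi-w)=\frac b\pi\,\frac{\cosh b\sin w-\frac{\sinh b}{b}\,w\cos w}{\sinh^2b+\sin^2w}\le\frac b\pi\max\Big\{\Big(\frac w{\sin w}\Big)',\frac12\Big\},$$

because the numerator is at most $(\sin w-w\cos w)+\frac12\sinh^2b$. The derivative on the right is increasing and equals $0.5251\ldots$ at $w=\pi-2$. Hence

$$\int_{\pi/2}^2K\le\frac b\pi\Big(\frac\pi2-\frac{\pi-2}{\sin2}\Big)<0.1004\,b,\qquad\int_2^{u_0}K<0.036\,b.\tag{9}$$

**Step 2: an envelope for $|G|$.** The function $\kappa(x)=2\cot^2(\sqrt x/2)/x$ is convex and decreasing on $(0,\pi^2]$, being a product of nonnegative convex decreasing functions. Replace it on $[0,u_0^2]$ by its tangent at $u_0^2$, and extend it by zero beyond $\pi^2$. Call the resulting convex function $\tilde\kappa$. The tangent has intercept $0.48620\ldots$ and slope $-0.07836\ldots$.

For every $w\ge0$ we have $|\cos w|\le\exp(-w^2\tilde\kappa(w^2))$:

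- For $w\le\pi/2$, use $\cos w\le e^{-w^2/2}$ and $\tilde\kappa<1/2$.
- For $\pi/2<w\le\pi$, use $|\cos w|=\frac{1-c}{1+c}\le e^{-2c}$ with $c=\cot^2(w/2)$, and $\tilde\kappa\le\kappa$.
- For $w>\pi$, the bound is trivial.

Jensen's inequality, with probabilities proportional to $u_l^2$, now gives

$$|G(u)|\le e^{-Ng(u)},\qquad g(u)=u^2\tilde\kappa(u^2).\tag{10}$$

On $[u_0,\pi]$ this bound equals $H(\pi-u)$. On $[0,u_0]$, the function $g$ is a concave quadratic in $u^2$. It increases on $[0,\pi/2]$ and satisfies $g(u)\ge0.4862u^2-0.0784u^4$. Checking endpoints gives

$$g\ge0.69\ \text{ on }[\tfrac\pi2,2],\qquad g\ge\tfrac12\ \text{ and }\ 2\cot^2(u/2)\le1.2\,g(u)\ \text{ on }[2,u_0].\tag{11}$$

For the last inequality, endpoints suffice because $\kappa$ is convex and $\tilde\kappa$ is affine there.

**Step 3: a lower bound for $G$ on $[0,\pi/2]$.** Define

$$P(w)=e^{w^2/2}\cos w,\qquad k(w)=\frac{w^4}{12}+\frac{w^6}{90},\qquad \ell(w)=\frac{w^6}{90}+\frac{7w^8}{600}.$$

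We claim that

$$0\le e^{-k(w)}-P(w)\le\ell(w)\qquad\text{for }w^4\le19.6.\tag{12}$$

The left inequality follows from the series of $-\ln\cos w$ when $w<\pi/2$, and from $P\le0$ otherwise.

For the right inequality, alternating series give, for $s^2\le8$,

$$\frac{3(\sin s-s\cos s)}{s^3}\le1-\frac{s^2}{10}+\frac{s^4}{280}\le e^{-s^2/10}.$$

Since $-P'(s)=e^{s^2/2}(\sin s-s\cos s)$, it follows that

$$1-P(w)\le\frac{25}{24}\big[(0.4w^2-1)e^{0.4w^2}+1\big]\le\frac{w^4}{12}+\frac{w^6}{45}+0.0058\,w^8 .$$

The middle expression has nonnegative Taylor coefficients and begins with $w^4/12+w^6/45$. The last inequality therefore needs checking only at $w^2=4.43$, where the remainder is $0.00572\ldots\times w^8$.

Next, the second derivative of $(1+k/3)e^{-k}$ is at most $1/3$ for $k\ge0$. Thus

$$e^{-k}-1+k\le\frac{k^2}{2(1+k/3)}\le\frac{w^8}{288}\,\frac{(1+2w^2/15)^2}{1+w^4/36}\le\frac{41}{25}\,\frac{w^8}{288}\le0.0057\,w^8,$$

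where the third inequality is Cauchy–Schwarz. Adding the two estimates proves (12).

The function $P$ decreases on $[0,\pi]$ and $P(1.77)>-1$, so $|P(w)|\le1$ for $w^4\le9.8$. We distinguish two cases.

Suppose that all $u_l^4\le19.6$ and at most one exceeds $9.8$. Number that index first. Telescoping and (12) give

$$\prod_l e^{-k(u_l)}-\prod_lP(u_l)=\sum_l\big(e^{-k(u_l)}-P(u_l)\big)\prod_{j<l}e^{-k(u_j)}\prod_{j>l}P(u_j)\le\sum_l\ell(u_l).$$

Otherwise, $Nu^4>19.6$ and $\sum\ell(u_l)>1$, and we use (10). In both cases,

$$G(u)\ge e^{-Nu^2/2}\Big(e^{-\sum k(u_l)}-\sum\ell(u_l)\Big)-e^{-Ng(u)}\mathbf 1\{Nu^4>19.6\}.$$

Now $\sum k(u_l)=Nk(u)+\Omega/90$, where $\Omega=\sum u_l^6-Nu^6\ge0$. The series of $\tan^2$ gives $2\tan^2(u/2)\ge u^2/2+k(u)$. Using $e^{-\Omega/90}\ge1-\Omega/90$ and writing $t=u\sqrt N$, we obtain

$$G(u)\ge H(u)-e^{-t^2/2}\Big(\frac{2s_3-s_2^2}{90}t^6+\frac{7s_4}{600}t^8\Big)-e^{-Ng(u)}\mathbf 1\{Nu^4>19.6\}.\tag{13}$$

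**Step 4: the error integrals.** Apply (13) on $[0,\pi/2]$ and (10) on $[\pi/2,\pi]$. This yields

$$\int_0^\pi KG\ge\int_0^{\pi/2}[K(u)-K(\pi-u)]H(u)\,du-J_1-J_2-J_3.\tag{14}$$

Here $J_1$ and $J_2$ are the integrals over $[0,\pi/2]$ of $K$ times the two error terms in (13), and

$$J_3=\int_{\pi/2}^{u_0}K(u)\big[e^{-Ng(u)}-H(\pi-u)\big]\,du .$$

By (8) and the fourth and sixth Gaussian moments,

$$\frac2\pi J_1\le\sqrt{\frac2\pi}\,\sigma\Big(\frac{2s_3-s_2^2}{30}+\frac7{40}s_4\Big).$$

For $J_2$, put $w=(N/19.6)^{1/4}$. The integral vanishes unless $w>2/\pi$. In that case (8) and the monotonicity of $g$ give

$$J_2\le b\,(w-2/\pi)\,e^{1.537-9.529w^2}.$$

Since $\max_{w>0}(w-2/\pi)/w^6=(\pi/2)^5\,5^5/6^6<0.641$,

$$\frac{N^{3/2}J_2}b\le0.641\cdot19.6^{3/2}e^{1.537}\max_w w^{12}e^{-9.529w^2}<0.04 .$$

The last maximum equals $(6/(9.529e))^6$.

For $J_3$ we use (11). On $[\pi/2,2]$, we have $N^{3/2}e^{-0.69N}\le(1.5/(0.69e))^{3/2}<0.716$. On $[2,u_0]$,

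$$N^{3/2}(e^{-Ng}-e^{-1.2Ng})=\int_g^{1.2g}N^{5/2}e^{-Ny}dy\le\Big(\frac5{2e}\Big)^{5/2}\int_{0.5}^{0.6}y^{-5/2}dy<0.366 .$$

With (9), this gives $N^{3/2}J_3/b<0.0851$.

We have $bN^{-3/2}=\sigma s_2^2$ and $0.1251\sqrt{2/\pi}<1/10$. Adding the three bounds and using $s_2^2\le s_3$,

$$\frac2\pi(J_1+J_2+J_3)\le\sqrt{\frac2\pi}\,\sigma\Big(\frac2{15}s_3+\frac7{40}s_4\Big).\tag{15}$$

**Step 5: the main integral.** Put $z=2\tan(u/2)$ and $\zeta=2\tanh(b/2)$. Then

$$K(u)-K(\pi-u)=\frac{d}{du}\arctan\frac{\sin u}{\sinh b},\qquad\arctan\frac{\sin u}{\sinh b}=\arctan\frac z\zeta-\arctan\frac{z\zeta}4 .$$

The derivative is negative for $u>\pi/2$, so extending the main integral in (14) to $\pi$ can only lower it. From (7), (14) and (15),

$$\mathbb Ee^{-|S|}\ge\frac2\pi\int_0^\infty e^{-Nz^2/2}\Big(\frac\zeta{\zeta^2+z^2}-\frac\zeta4\Big)dz-\sqrt{\frac2\pi}\,\sigma\Big(\frac2{15}s_3+\frac7{40}s_4\Big).\tag{16}$$

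By the product formula for $\cosh$, the function $x^{-1}\ln\cosh\sqrt x$ is a sum of convex functions $x^{-1}\ln(1+cx)$ with $c>0$. Jensen's inequality gives

$$B\ge2N\ln\cosh b=4N\operatorname{artanh}(\zeta^2/4)\ge N\zeta^2 .$$

The positive part of the integral in (16) is therefore at least

$$\frac2\pi\int_0^\infty\frac{e^{-B\tau^2/2}}{1+\tau^2}\,d\tau=2e^{B/2}Q(\sqrt B),$$

by Craig's formula for $Q$. Since $\zeta\le b$, the term $\zeta/4$ subtracts at most $\sqrt{2/\pi}\,\sigma s_2/4$. Together with (2), this proves (3).

For (4), use in (16) the relations $\zeta/(\zeta^2+z^2)\ge1/\zeta-z^2/\zeta^3$ and $1/\zeta-\zeta/4=1/\sinh b$. For bounded weights, $\sqrt N\zeta\asymp\sigma$ and $s_4\le s_3=O(\sigma^{-4})$. ∎

### B. Proof of Theorem IV.2

**Step 1: equal splits.** For odd $n$ and $m_l=m$, differentiating the binomial tail in $m$ gives

$$1-2D_n^{\rm eq}=\frac n{2^{n-1}}\binom{n-1}{(n-1)/2}\int_0^m(1-w^2)^{(n-1)/2}dw .$$

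The prefactor is $\sqrt{2n/\pi}\,(1+\frac1{4n}+O(n^{-2}))$. By (1), $m\sqrt n=\omega(1-\frac R{6n})+O(n^{-2})$. Therefore

$$\frac12-D_n^{\rm eq}=\int_0^{m\sqrt n}\varphi(z)\Big(1+\frac{1+2z^2-z^4}{4n}\Big)dz+O(n^{-2}).$$

The derivative of $(z+z^3)\varphi(z)$ is $(1+2z^2-z^4)\varphi(z)$. The coefficient of $1/n$ in $D_n^{\rm eq}$ is thus $\omega\varphi(\omega)\big(\frac R6-\frac{1+\omega^2}4\big)$. This proves (5), and with it part 2.

**Step 2: an entropy inequality.** Let $f(y)=\frac14y+\frac2{15}y^2+\frac7{40}y^3$. We show that

$$f\big(r\Psi(r)/3\big)\le\sqrt{\Psi(r)}-1,\qquad0\le r<1.\tag{17}$$

Write $r=\tanh^2s$ and $q=r\Psi(r)$, so that $dq/ds=2s/\cosh^2s$. Then

$$\frac{dr}{dq}=\frac{\tanh s}s,\qquad-\frac{d^2r}{dq^2}=\frac{\sinh2s-2s}{4s^3}\ge\frac13+\frac{s^2}{15}+\frac{2s^4}{315}.$$

Since $d(s^2)/dq=\cosh^2s\ge1+s^2$, we have $s^2\ge q+q^2/2$. The right side above is then at least $\frac13+\frac q{15}+\frac{5q^2}{126}$. Integrating twice and putting $y=q/3$ gives

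$$\frac1{\Psi(r)}=\frac rq\le1-\frac y2-\frac{y^2}{10}-\frac{5y^3}{56}.$$

The binomial series of $(1-x)^{-1/2}$ has positive coefficients, so

$$\sqrt{\Psi(r)}-1\ge\frac y4+\frac{23}{160}y^2+0.121y^3+0.077y^4 .$$

This exceeds $f(y)$ by $y^2(\frac1{96}-0.054y+0.077y^2)$. The quadratic has negative discriminant, which proves (17).

**Step 3: normalization.** Assume $\Lambda\ge0$. By adding encoders, we may suppose $\sum R_l=R$. Put $v=\omega^2$, $\beta=\theta^{-2}$ and $\gamma=3/v$. The budget and the hypothesis become

$$v=\sum_lm_l^2\Psi(\beta m_l^2),\qquad\beta\ge3+\gamma.\tag{18}$$

Since $m_l\le\theta$, we have $a_l^2\le\sinh^2a_l\le1/(\beta-1)$. Thus $a_l^2<1/2$ and $r_l:=\gamma a_l^2<1$.

Let $\langle\cdot\rangle$ denote the average over $l$ with probabilities $y_l=a_l^2/\sigma^2$. Define

$$V=v/\sigma^2,\qquad W=\langle\Psi(r)\rangle,\qquad U=\max\{V,W\},\qquad\mu=b^2/3 .$$

Then $1<U\le2\ln2<1.39$ and $0<\mu<1/6$. Also $y_l=r_lV/3<0.463$, $\epsilon=\langle f(y)\rangle$ and $b^2=\langle a^2\rangle$. Finally, $2\ln\cosh a\le a^2-a^4/6+2a^6/45$ gives

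$$\sigma^2-B\ge0.14\,\sigma^2b^2\ge\mu\sigma^2(U-1).\tag{19}$$

**Step 4: an upper bound on $\epsilon$.** Chebyshev's association inequality gives $\langle r^j\rangle W^j\le\langle r^j\Psi(r)^j\rangle$. By (17) and Jensen's inequality,

$$\langle f(rW/3)\rangle\le\langle f(r\Psi(r)/3)\rangle\le\sqrt W-1 .$$

Hence $\epsilon\le(U/W)^3(\sqrt W-1)\le\sqrt U-1$, because $(\sqrt w-1)/w^3$ increases on $[1,1.44]$. Put $d=\sigma^2(2\epsilon+\epsilon^2)$. We obtain

$$d\le\sigma^2(U-1),\qquad d\le0.8\,b^2=2.4\,\mu.\tag{20}$$

The second bound holds because $y_l<0.463$ implies $\epsilon\le0.35s_2<0.17$.

**Step 5: a lower bound on $v-B$.** Let $c_k=1/(k(2k-1))$ and $m=\tanh a$, where $a$ is one of the weights. By (18) and the binomial theorem,

$$m^2\Psi(\beta m^2)\ge\sum_{j\ge1}\gamma^{j-1}\sum_{i\ge0}\binom{j+i-1}{i}3^ic_{j+i}\,m^{2(j+i)} .$$

The term $j=1$ is at least $\sum_k m^{2k}/k=2\ln\cosh a$, since $3^{k-1}\ge2k-1$.

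For $j\ge2$ we have $3^ic_{j+i}\ge c_j$, since $c_{k+1}/c_k\ge2/5$ when $k\ge2$. The inner sum is then at least $c_j\sinh^{2j}a\ge c_ja^{2j}(1+a^2/3)$. Thus

$$m^2\Psi(\beta m^2)\ge2\ln\cosh a+a^2(1+a^2/3)\big(\Psi(\gamma a^2)-1\big).$$

Summing over encoders and applying Chebyshev's inequality gives $v-B\ge(1+\mu)\sigma^2(W-1)$. By (19), also

$$v-B=\sigma^2(V-1)+(\sigma^2-B)\ge(1+\mu)\sigma^2(V-1).$$

With (20), these imply

$$v-B\ge(1+\mu)d.\tag{21}$$

**Step 6: comparison of Gaussian tails.** By (19) and (20), $B+\mu z\le\sigma^2$ for $0\le z\le d$. Using (21) and rescaling the variable of integration,

$$\frac{Q(\sqrt B)-Q(\sqrt v)}{\varphi(\sqrt B)}=\int_0^{v-B}\frac{e^{-z/2}\,dz}{2\sqrt{B+z}}\ge(1+\mu)\int_0^d\frac{e^{-(1+\mu)z/2}\,dz}{2\sqrt{\sigma^2+z}} .$$

The measure $dz/(2\sqrt{\sigma^2+z})$ on $[0,d]$ has mass $\sigma\epsilon$. Its density decreases, so after normalization its mean is at most $d/2$. By Jensen's inequality and (20), the last expression is at least

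$$(1+\mu)e^{-(1+\mu)d/4}\sigma\epsilon\ge(1+\mu)e^{-0.7\mu}\sigma\epsilon>\sigma\epsilon .$$

The strict inequality uses $\ln(1+\mu)\ge6\mu/7$. Now (3) gives $D>Q(\omega)$. Together with (5), this proves part 1. ∎

### C. Proof of Corollary IV.3

The upper bound is (5) with the largest odd $n\le L$. For the lower bound, take $L$ large and an optimal allocation that uses the whole budget. We keep the notation of (18).

Fix $\beta'\in(3+3/v,\beta)$. Encoders with the cleaner channel $\theta'=\beta'^{-1/2}$ produce the same $m_l$ at rates $R_l'$ satisfying

$$2\theta'^2\sum_l R_l'=\sum_l m_l^2\Psi(\beta'm_l^2)\le v-\frac{\beta-\beta'}6\sum_l m_l^4 .$$

Let $v'$ be the larger of the right side and $3/(\beta'-3)$. Th. IV.2, applied to $\theta'$, gives $D_L(R)>Q(\sqrt{v'})$. Since $D_L(R)\to Q(\sqrt v)$ and $3/(\beta'-3)<v$, we get $\sum m_l^4\to0$. Hence $s_2\to0$.

Taylor expansion of (18) now gives $\sigma^2=v+O(s_2)$ and $B=v-\frac{\beta-3}6v^2s_2+O(s_3)$. Insert these in (3) and use $s_3\le s_2^{3/2}$. For a constant $C$,

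$$D_L(R)\ge Q(\omega)+\frac{\omega\varphi(\omega)\Lambda}6s_2-Cs_2^{3/2}.$$

The right side increases for small $s_2$, and $s_2\ge1/L$. ∎

### D. Proof of Theorem V.2

Below, $c$ and $C$ denote positive constants depending only on $p$. Let $\Gamma(a)=I(\theta^{-1}\tanh a)$ be the rate needed for weight $a$, and put $F(a)=E\,\Gamma(a)-\ln\cosh a$. By Prop. V.1, $F(a_*)=F'(a_*)=0<F''(a_*)$, and

$$F(a)\ge c\min\{a^2,(a-a_*)^2\}\qquad\text{on }[0,\operatorname{artanh}\theta].\tag{22}$$

For an allocation that uses the whole budget, (2) becomes

$$2D=e^{-ER+\sum F(a_l)}\,\mathbb Ee^{-|S|}.\tag{23}$$

**Step 1: equal splits.** Let $S_n=\xi_1+\dots+\xi_n$ and $M_n(a)=\mathbb Ee^{-a|S_n|}$. As $n\to\infty$ and $a\to a_*$, Stirling's formula and dominated convergence give

$$\sqrt{\frac{\pi n}2}\,M_n(a)\to\begin{cases}1/\sinh a_*,&n\text{ odd},\\ \cosh a_*/\sinh a_*,&n\text{ even},\end{cases}\qquad\frac{M_n'(a)}{M_n(a)}=O(1).\tag{24}$$

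Write $A(R)$ for the right side of (6). For an odd $n$ nearest to $R/R_*$, the equal split has $\sum F(a_l)=O(1/n)$, so its distortion is $(1+o(1))A(R)$.

Since $E>\theta^2$, we have $A(R)=o(Q(\omega))$. By (5), a best odd equal split therefore exists for large $R$. Call its distortion $\bar D(R)$.

Consider any sequence $R\to\infty$ and any full-budget allocations with $D\le\bar D(R)$. We show that these are eventually odd equal splits.

**Step 2: localization.** Since $\Gamma(a)\asymp a^2$, we have $\sigma^2\asymp R$. Then (4) and (23) imply $\sum F(a_l)=O(1)$.

By (22), weights outside any fixed neighborhood of $a_*$ contribute $O(1)$ to each of $R$, $\sum a_l^2$ and $\sum a_l^4$. Hence $b\to a_*$ and $\sigma^2\sim a_*^2R/R_*$. A second application of (4) gives

$$D\ge(1-o(1))A(R)\,e^{\sum F(a_l)} .$$

It follows that $D\sim A(R)$ and $\sum F(a_l)\to0$.

Thus $n\sim R/R_*$ of the weights, say $a_1,\dots,a_n$, tend uniformly to $a_*$, and the others tend uniformly to zero. With $\bar a$ the mean of the first $n$,

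$$\eta:=\sum_{l\le n}(a_l-\bar a)^2+\sum_{l>n}a_l^2\to0 .$$

Write $S=\bar aS_n+T$. Given $S_n$, the first $n$ terms of $T$ sum to twice the total of a sample drawn without replacement from the centered numbers $a_l-\bar a$. The expectation of a convex function of such a total is at most its value under sampling with replacement [12, Th. 4]. The remaining signs are independent of the first $n$. Hence

$$\mathbb E[T\mid S_n]=0,\qquad\mathbb E[T^4\mid S_n]\le C\eta^2.\tag{25}$$

**Step 3: parity.** The triangle inequality, Jensen's inequality and (25) give $\mathbb Ee^{-|S|}\ge(1-o(1))M_n(\bar a)$. Along a subsequence with $n$ even, (23) and (24) would give $D\ge(\cosh a_*-o(1))A(R)$, a contradiction. So $n$ is eventually odd, and $|\bar aS_n|\ge\bar a\ge a_*/2$.

**Step 4: equality of the weights.** For $|s|\ge a_*/2$ and all real $t$,

$$e^{-|s+t|}\ge e^{-|s|}\big(1-t\operatorname{sgn}s-Ct^4\big).$$

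Indeed, if $s+t$ has the sign of $s$, this follows from convexity of the exponential. Otherwise $|t|\ge a_*/2$, and a large $C$ makes the right side negative. By (25),

$$\mathbb Ee^{-|S|}\ge(1-O(\eta^2))M_n(\bar a).$$

Let $a_0$ be the weight in the equal split among $n$ encoders. Then $n\Gamma(a_0)=R=n\Gamma(\bar a)+O(\eta)$, so $a_0=\bar a+O(\eta/n)$. By (24), $M_n(\bar a)=(1+O(\eta/n))M_n(a_0)$.

Strong convexity of $F$ near $a_*$, together with (22) and $F'(a_*)=0$, gives

$$\sum_l F(a_l)\ge nF(\bar a)+c\eta\ge nF(a_0)+(c-o(1))\eta .$$

Substituting these estimates in (23),

$$\ln\frac{D}{D_n^{\rm eq}(R)}\ge(c-o(1))\,\eta .$$

The left side is nonpositive, since $n$ is odd and $D\le\bar D(R)$. Hence $\eta=0$ eventually.

Finally, an allocation that leaves part of the budget unused can be completed, without increasing $D$, to a full-budget allocation that is not an equal split. For large $R$ its distortion therefore exceeds $\bar D(R)$. We conclude that $D^*(R)=\bar D(R)\sim A(R)$, and that every minimizer is an odd equal split with $R/n\to R_*$. ∎
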